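# The exact accuracy of the normal approximation for the generalized Hill estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordanova and Stehlík proved that, under regular variation alone, the generalized Hill estimator is asymptotically normal when first the sample size $n$ and then the number $k$ of order statistics tend to infinity. We replace this iterated limit by a two-sided Berry–Esseen inequality. It holds for every distribution on $(0,\infty)$, for fixed or growing $k$, and its constants do not depend on the distribution. The largest Kolmogorov distance to the normal law from sample size $n$ onwards has the order of an explicit Pareto rate plus the first two truncated moments of the bias at the random threshold. We deduce necessary and sufficient conditions for the rate $k^{-1/2}$ and for the Edgeworth expansion. Neither involves second order regular variation, and neither depends on the tuning parameter $p$ as long as $p\gamma<1/3$, where $\gamma$ is the extreme value index. We also find the value of $p$ with the most accurate normal approximation.

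## 1. Introduction and preliminaries

Confidence intervals for the extreme value index usually rest on a normal approximation, whose accuracy is studied under second order regular variation. That condition is hard to verify, and it fails for data as simple as rounded Pareto observations. Here we determine the accuracy without any condition on the tail.

Let $X_1,\dots,X_n$ be i.i.d. positive random variables with c.d.f. $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. For $1\le k<n$ the generalized Hill estimator [1, 3, 20] is
$$
\hat\gamma_{k,n,p}=\frac1p\Big(1-\Big[\frac1k\sum_{i=1}^k\Big(\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\Big)^p\Big]^{-1}\Big).
$$
Its limit at $p=0$ is the estimator of Hill [13]. Fix $\gamma>0$ and $p$ with $\theta:=p\gamma<1/2$, and put
$$
\sigma=\frac{1-\theta}{\sqrt{1-2\theta}},\qquad W_{k,n}=\frac{\sqrt k\,(\hat\gamma_{k,n,p}-\gamma)}{\gamma\sigma},\qquad \Delta_{k,n}=\sup_x|\mathbb P(W_{k,n}\le x)-\Phi(x)|.
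$$
The main theorem of Jordanova and Stehlík [14, Theorem 3.1] states that if $\bar F=1-F$ is regularly varying with index $-1/\gamma$, written $\bar F\in RV_{-1/\gamma}$, then
$$
\lim_{k\to\infty}\lim_{n\to\infty}\mathbb P(W_{k,n}\le x)=\Phi(x).\tag{1.1}
$$
This gives no error bound, and it does not say how large $n$ must be for a given $k$.

To describe our result, let $E,E_1,E_2,\dots$ be independent standard exponential variables. Let $T_{k,n}$ be the $(k+1)$-th largest of $n$ such variables. Define
$$
Q(t)=\gamma^{-1}\ln F^{\leftarrow}(1-e^{-t}),\qquad b_0(t)=\mathbb E\,Q(t+E)-Q(t)-1,\qquad t>0.
$$
Thus $b_0(t)$ is the relative bias of the Hill estimator at the threshold $F^\leftarrow(1-e^{-t})$. With $\tau(y)=\max(-1,\min(y,1))$, set
$$
D(Y)=|\mathbb E\tau(Y)|+\mathbb E\tau(Y)^2,\qquad K_{k,n}=D\big(\sqrt k\,b_0(T_{k,n})\big).
$$
Finally, define the nonincreasing sequence
$$
r_k=\begin{cases}k^{-1/2},&\theta<1/3,\\ k^{-1/2}(2+\ln k),&\theta=1/3,\\ k^{1-1/(2\theta)},&1/3<\theta<1/2.\end{cases}
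$$

Call a sequence of integers $(k_n)_{n\ge n_0}$ *admissible* if it is nondecreasing, $1\le k_n\le n/2$ and $k_n/n\to0$. Constant sequences are allowed. We prove that for **every** $F$, every admissible sequence and every $n\ge n_0$,
$$
\sup_{m\ge n}\Delta_{k_m,m}\ \asymp\ r_{k_n}+\sup_{m\ge n}K_{k_m,m},\tag{1.2}
$$
with constants that depend only on $\theta$. Constant sequences give (1.1), its exact rate and its converse. Growing sequences give the rate in the joint limit.

The rest of this section collects tools and reviews earlier work. Section 2 treats Pareto samples and then compares a general sample with a Pareto one. Section 3 proves (1.2) and the criterion for the Edgeworth expansion. Section 4 concerns the choice of $p$, and Section 5 contains two examples.

Throughout, $c,C,\delta_0,k_0$ are positive constants that depend only on $\theta$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$ and $\|\cdot\|$ for the supremum norm. The variable $N$ is standard normal, with density $\phi$. The argument of $D$ may take the value $+\infty$. For $\lambda>0$ we have $|\tau(\lambda y)-\lambda\tau(y)|\le\max(1,\lambda)^3\tau(y)^2$, which gives the first of the inequalities
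$$
D(\lambda Y)\le2\max(1,\lambda)^3D(Y),\qquad |D(Y)-D(Y')|\le3\,\mathbb E|\tau(Y)-\tau(Y')|.\tag{1.3}
$$
The second is immediate.

### 1.1. Karamata's representation and the bias function

Let $g(y)=(e^{\theta y}-1)/\theta$, with $g(y)=y$ if $\theta=0$. Put
$$
M_k(t)=\frac1k\sum_{i=1}^kg\big(Q(t+E_i)-Q(t)\big),\qquad \mu(t)=\mathbb EM_k(t),\qquad b(t)=\frac{\mu(t)}{1+\theta\mu(t)}-1.
$$
If $\mu(t)=\infty$, then $b(t)$ is defined as the corresponding limit. We write $b_\theta$ when $\theta$ needs to be shown, and $b^*(t)=\sup_{s\ge t}|b(s)|$. By the quantile transform and the lack of memory of the exponential law,
$$
\frac{\hat\gamma_{k,n,p}}{\gamma}\ \overset d=\ \frac{M_k(T_{k,n})}{1+\theta M_k(T_{k,n})},\tag{1.4}
$$
where $T_{k,n}$ is independent of $E_1,\dots,E_k$. We use this representation from now on, and set
$$
B_{k,n}=\sqrt k\,b(T_{k,n})/\sigma,\qquad D_{k,n}=D(B_{k,n}).
$$
For $p=0$ we have $D_{k,n}=K_{k,n}$.

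Let $\ell(t)=g^{-1}(\mu(t))\ge0$. For the Pareto law $\bar F(x)=x^{-1/\gamma}$ we have $Q(t)=t$ and $b=0$. In that case $\mu$ and $\ell$ equal the constants $\mu_P=1/(1-\theta)$ and $\ell_P=g^{-1}(\mu_P)$. The next proposition is a version of Karamata's representation in which both components are functions of $b$.

**Proposition 1.**

1. For $s<t$, $\mu(s)\ge e^{-(t-s)}\mu(t)$.
2. If $\mu(t)<\infty$, then for $y\ge0$,
$$
d_t(y):=Q(t+y)-Q(t)-y=\int_t^{t+y}b(s)\,ds+\ell(t)-\ell(t+y).\tag{1.5}
$$
3. If $b^*(t)\le\delta\le\delta_0$, then uniformly in $y\ge0$,
$$
d_t(y)=\int_t^{t+y}b(s)\,ds+\frac{b(t)-b(t+y)}{1-\theta}+O(\delta^2),\qquad |d_t(y)|\le C\delta(1+y).\tag{1.6}
$$
4. $\bar F\in RV_{-1/\gamma}$ if and only if $b(t)\to0$ as $t\to\infty$.

**Proof.** 1. Restrict the expectation defining $\mu(s)$ to $\{E>t-s\}$ and use $Q(s)\le Q(t)$.

2. For $\theta\ne0$ let
$$
J(s)=\mathbb Ee^{\theta Q(s+E)}=e^s\int_s^\infty e^{\theta Q(z)-z}dz,\qquad s\ge t.
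$$
Then $Q+\ell=\theta^{-1}\ln J$ is locally absolutely continuous, and $J'=J-e^{\theta Q}$ a.e. Hence $(Q+\ell)'=(1-e^{-\theta\ell})/\theta=1+b$ a.e. For $\theta=0$, differentiate $\mathbb EQ(s+E)$ in the same way. Integration gives (1.5). This argument applies to any nondecreasing function on $[t,\infty)$.

3. The identity $1+b=(1-e^{-\theta\ell})/\theta$ gives $\ell=\ell_P+b/(1-\theta)+O(b^2)$.

4. Regular variation of $\bar F$ with index $-1/\gamma$ is equivalent to $d_t(y)\to0$ for each $y$. One implication follows from (1.6). The other follows from Potter's bounds [9, Proposition B.1.9] and dominated convergence. $\square$

### 1.2. The random threshold

By Rényi's representation, $T_{k,n}\overset d=\sum_{j=k+1}^nE_j/j$. Denote its mean and variance by $t_{k,n}$ and $v_{k,n}$. For $k\le n/2$, comparison of sums with integrals gives
$$
\tfrac12\le t_{k,n}=\ln\tfrac nk+O(\tfrac1k),\qquad \tfrac1{4k}\le v_{k,n}\le\tfrac1k,\qquad v_{k,n}=\tfrac1k(1-e^{-t_{k,n}})\big(1+O(\tfrac1k)\big).\tag{1.7}
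$$
The density of $T_{k,n}$ is log-concave. Therefore its c.d.f. is log-concave, the density is at most $v_{k,n}^{-1/2}$, and
$$
1/e\le\mathbb P(T_{k,n}\le t_{k,n})\le1-1/e;\tag{1.8}
$$
see [16, Section 5].

Along an admissible sequence we write $T_n,t_n,W_n,B_n,\Delta_n,D_n,K_n$ for the quantities with indices $(k_n,n)$. We put $\Delta_n^*=\sup_{m\ge n}\Delta_m$, and define $D_n^*$ and $K_n^*$ in the same way. Note that $t_m\to\infty$ and $t_m\le t_{m-1}+1/m$. So, given $n$ and $s\ge t_n$, there is a first $m=m(s)\ge n$ with $t_m\ge s$, and it satisfies
$$
0\le t_{m(s)}-s\le1/m(s).\tag{1.9}
$$

**Lemma 1.**

1. If $k\le n/2$, $s\le t_{k,n}$ and $0<l\le k^{-1/2}$, then
$$
\mathbb P(s\le T_{k,n}\le s+l)\ge c\,l\sqrt k\ \mathbb P(T_{k,n}\le s+l).
$$
2. Let $(k_n)$ be admissible, $s\ge t_n$ and $w(s)=\big((1-e^{-s})/k_{m(s)}\big)^{1/2}$. The total variation distance between $T_{m(s)}$ and $s+w(s)N$ is at most $Ck_n^{-1/2}$.

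**Proof.** We drop the indices.

1. By (1.8) and Chebyshev's inequality, $\ln\mathbb P(T\le\cdot)$ increases by at least $\ln\frac{3/4}{1-1/e}>0$ on $[t,t+2k^{-1/2}]$. By concavity it increases by at least $cl\sqrt k$ on $[s,s+l]$, which gives the claim. If $\mathbb P(T\le s)=0$, the claim is trivial.

2. Stein's inequality [19, Theorem 3.3.1] bounds the total variation distance between a standardized variable $Y$ and $N$ by the supremum of $|\mathbb E[h'(Y)-Yh(Y)]|$ over bounded absolutely continuous $h$ with $\|h'\|\le2$. Integration by parts gives
$$
\mathbb E[(T-t)h(T)]=\mathbb E\Big[h'(T)\sum_{j=k+1}^nE_j/j^2\Big].
$$
So the distance between $T$ and $t+\sqrt vN$ is at most $2v^{-1}(\sum_{j>k}j^{-4})^{1/2}\le5k^{-1/2}$. Apply this to $T_{m(s)}$. By (1.7) and (1.9), changing the mean to $s$ and the variance to $w(s)^2$ costs at most $Ck_{m(s)}^{-1/2}$. $\square$

### 1.3. The second order condition and earlier results

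Limit theorems for intermediate $k$ without second order regular variation go back to Haeusler and Teugels [11] and to Csörgő and Mason [6], who use a random centering. Csörgő and Viharos [7] determined when the centering can be made deterministic. Segers [22] and Kevei, Oluoch and Viharos [15] treat more general averages of relative excesses. We take from this literature the device of conditioning on the threshold. Mason [17] showed that consistency of the Hill estimator characterizes regular variation, and Segers [23] proved Abelian and Tauberian theorems for its bias.

Expansions of the c.d.f. of the Hill estimator were obtained by Cheng and Pan [5], by Cheng and de Haan [4], who use gamma approximations, and by Haeusler and Segers [10]. These works assume second order regular variation. Without that condition, Bobbia, Dombry and Varron [2] couple the excesses with a Pareto sample. They bound the Wasserstein distance to the normal law by $Ck^{-1/2}$ plus $\sqrt k$ times a distance between the excess law and the Pareto law. We use the same quantile coupling. Example 2 below shows that the Kolmogorov distance can be as small as the *square* of such a bound.

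Two-sided bounds for ordinary sums are classical; see Hall [12]. For Hill-type estimators we know of no earlier two-sided bound valid for arbitrary $F$, and of no necessary and sufficient condition for the Berry–Esseen rate or the Edgeworth expansion, even for $p=0$.

## 2. The distribution of the generalized Hill estimator for a given number of order statistics

### 2.1. Pareto case

The variable $g(E)$ has the generalized Pareto law with shape $\theta$. Its standardization is
$$
\xi=(1-\theta)\sqrt{1-2\theta}\,\big(g(E)-\mu_P\big).
$$
It is bounded below. It has all moments if $\theta\le0$, and $\mathbb P(\xi>y)\sim cy^{-1/\theta}$ if $\theta>0$. Hence
$$
\mathbb E\big[\xi^2\min(1,|\xi|/\sqrt k)\big]\le Cr_k.\tag{2.1}
$$
Let $Z_k=k^{-1/2}(\xi_1+\dots+\xi_k)$, with i.i.d. copies of $\xi$. By (1.4), for a Pareto sample $W_{k,n}$ is distributed as
$$
W_k^P=\frac{Z_k}{1+aZ_k/\sqrt k},\qquad a=\frac\theta{\sqrt{1-2\theta}},
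$$
and the denominator is positive; compare [14, Proposition 1]. Let $G_k$ be the c.d.f. of $W^P_k$. For $\theta<1/3$ put
$$
\kappa=\frac{\mathbb E\xi^3}6=\frac{(1+\theta)\sqrt{1-2\theta}}{3(1-3\theta)},\qquad \nu=\kappa-a=\frac{1-4\theta+7\theta^2}{3(1-3\theta)\sqrt{1-2\theta}}>0,
$$
$$
\psi(x)=(\kappa-\nu x^2)\phi(x).
$$

We need two facts on fractional linear maps. Let $\rho>0$ and $z_{\rho,\beta}(x)=x/(\rho-\beta x)_+\in[-\infty,\infty]$. If $1+\beta z>0$, then
$$
\frac{\rho z}{1+\beta z}\le x\iff z\le z_{\rho,\beta}(x).\tag{2.2}
$$
Moreover, for $|\beta'|\le|a|$,
$$
\|\arctan z_{\rho,\beta}-\arctan z_{1,\beta'}\|\le C(|\rho-1|+|\beta-\beta'|).\tag{2.3}
$$
Indeed, the two arctangents are the polar angles of the vectors $((\rho-\beta x)_+,x)$ and $((1-\beta'x)_+,x)$. These vectors differ by at most $|\rho-1|+|\beta-\beta'||x|$, and the second has length at least $c(1+|x|)$.

**Proposition 2.** We have $\|G_k-\Phi\|\le Cr_k$. If $\theta<1/3$, then $\|G_k-\Phi-k^{-1/2}\psi\|=o(k^{-1/2})$.

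**Proof.** By (2.2), $G_k(x)=\mathbb P(Z_k\le z(x))$ with $z=z_{1,a/\sqrt k}$. The Katz–Osipov form of the Berry–Esseen inequality [21, Chapter 5] bounds $\|\mathbb P(Z_k\le\cdot)-\Phi\|$ by an absolute constant times the left side of (2.1). Since $\Phi\circ\tan$ is Lipschitz, (2.3) gives $\|\Phi\circ z-\Phi\|\le Ck^{-1/2}$. This proves the first claim.

If $\theta<1/3$, then $\xi$ is nonlattice with a finite third moment. Esseen's theorem [8, XVI.4] gives, uniformly in $y$,
$$
\mathbb P(Z_k\le y)=\Phi(y)+k^{-1/2}\kappa(1-y^2)\phi(y)+o(k^{-1/2}).
$$
For $|x|\le\ln k$, substitute $y=z(x)=x+ax^2/\sqrt k+O(k^{-1}\ln^3k)$. The remaining $x$ are covered by monotonicity. $\square$

The next result shows that no independent random shift can cancel the Pareto error.

**Proposition 3.** For every random variable $B$ with values in $(-\infty,\infty]$ and all $k\ge k_0$,
$$
\|\mathbb E\Phi(\cdot-B)-\Phi\|\asymp D(B),\qquad \|\mathbb EG_k(\cdot-B)-\Phi\|\asymp r_k+D(B).
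$$

**Proof.** If $f$ is a polynomial times $e^{-x^2/2}$, with $f(\infty)=0$, then for any $Y$,
$$
|\mathbb Ef(Y)-\mathbb Ef(N)|\le\|\mathbb P(Y\le\cdot)-\Phi\|\int|f'|.\tag{2.4}
$$
Also,
$$
|\Phi(x-y)-\Phi(x)+\phi(x)\tau(y)|\le C\tau(y)^2.\tag{2.5}
$$
Take $B$ independent of all other variables. The upper bound in the first relation follows from (2.5). For $f(x)=e^{-x^2/2}$,
$$
\mathbb Ef(N)-\mathbb Ef(N+B)=2^{-1/2}\,\mathbb E(1-e^{-B^2/4})\ge c\,\mathbb E\tau(B)^2.
$$
So (2.4) bounds $\mathbb E\tau(B)^2$, and then (2.5) at $x=0$ bounds $|\mathbb E\tau(B)|$. This proves the first relation.

Write $e_k(B)=\|\mathbb EG_k(\cdot-B)-\Phi\|$. The first relation and Proposition 2 give
$$
e_k(B)\le C(r_k+D(B)),\qquad D(B)\le C(e_k(B)+r_k).
$$
It remains to show that $e_k(B)\ge cr_k$ for $k\ge k_0$. If not, there are variables $B=B_k$ with $e_k(B_k)=o(r_k)$ along a sequence $k\to\infty$. Then $D(B_k)\to0$, so $B_k\to0$ in probability.

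Choose
$$
u(y)=\begin{cases}-y^2(1+y)^2e^{-y^2/4},&\theta\le1/3,\\-y^4e^{-y^2/4},&\theta>1/3.\end{cases}
$$
Convolution with $\phi$ maps the derivatives of $e^{-x^2/2}$ to those of $2^{-1/2}e^{-y^2/4}$. So $u(y)=\mathbb Ef(N+y)$ for some $f$ as in (2.4). Since $u(0)=0$,
$$
\mathbb Ef(W^P_k+B)=o(r_k).\tag{2.6}
$$

We compute this expectation by Lindeberg's replacement method. For a smooth function $h$ let
$$
R_h(y)=h(y)-h(0)-h'(0)y-h''(0)y^2/2,
$$
so that $|R_h(y)|\le\min(\|h''\|y^2,\|h'''\||y|^3)$. With independent standard normal $N_j$, put
$$
V_i=k^{-1/2}\Big(\sum_{j<i}\xi_j+\sum_{i<j\le k}N_j\Big),\qquad u_i(y)=\mathbb Ef(V_i+B+y).
$$
By the Lindeberg central limit theorem, the c.d.f. of $V_i+B$ tends to $\Phi$ in supremum norm, uniformly in $i$. By (2.4), $\max_i\|u_i^{(j)}-u^{(j)}\|\to0$ for $j=2,3$. Using (2.1) and $k\,\mathbb ER_u(N/\sqrt k)=O(1/k)$, we obtain
$$
\mathbb Ef(Z_k+B)-\mathbb Eu(B)=\sum_{i=1}^k\mathbb E\Big[R_{u_i}\Big(\frac\xi{\sqrt k}\Big)-R_{u_i}\Big(\frac N{\sqrt k}\Big)\Big]=k\,\mathbb ER_u\Big(\frac\xi{\sqrt k}\Big)+o(r_k).
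$$
The event $|aZ_k|>\sqrt k/2$ has probability $O(1/k)$. Off this event, $\sqrt k\,|W_k^P-Z_k|\le2|a|Z_k^2$, and $Z_k^2$ is uniformly integrable. Therefore
$$
\sqrt k\,\mathbb E[f(W^P_k+B)-f(Z_k+B)]\to-a\,\mathbb E[N^2f'(N)]=-a\big(u'(0)+u'''(0)\big).
$$
As $u\le0$ and $u'(0)=0$, it follows that
$$
\mathbb Ef(W^P_k+B)\le k\,\mathbb ER_u(\xi/\sqrt k)-au'''(0)k^{-1/2}+o(r_k).\tag{2.7}
$$

*Case $\theta<1/3$.* Here $u'''(0)=-12$. By dominated convergence, $k^{3/2}\mathbb ER_u(\xi/\sqrt k)\to-12\kappa$. The right side of (2.7) is $(-12\nu+o(1))k^{-1/2}$.

*Case $\theta=1/3$.* We have $R_u(y)=-2y^3+O(y^4)$ for $|y|\le1$, and $R_u(y)=O(y^2)$ otherwise. Hence
$$
k\,\mathbb ER_u(\xi/\sqrt k)=-2k^{-1/2}\mathbb E[\xi^3;|\xi|\le\sqrt k]+O(k^{-1/2})\sim-ck^{-1/2}\ln k.
$$

*Case $\theta>1/3$.* Here $u'''(0)=0$ and $R_u=u\le0$. For large $k$,
$$
k\,\mathbb ER_u(\xi/\sqrt k)\le-ck\,\mathbb P(\sqrt k\le\xi\le2\sqrt k)\le-cr_k.
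$$

In each case (2.7) contradicts (2.6). $\square$

### 2.2. General case

**Proposition 4.** For every $F$ and all $1\le k<n$,
$$
\|\mathbb P(W_{k,n}\le\cdot)-\mathbb EG_k(\cdot-B_{k,n})\|\le C\,\mathbb E\min\{1,b^*(T_{k,n})\}+Ce^{-ck}.
$$

**Proof.** Condition on $T_{k,n}=t$ and put $\delta=b^*(t)$. We may assume $k\ge k_0$ and $0<\delta\le\delta_0$, since for $\delta=0$ the excesses are exactly Pareto by (1.6). It suffices to show that the conditional c.d.f. of $W_{k,n}-B_{k,n}$ is within $C(\delta+e^{-ck})$ of $G_k$.

Let $\chi$ be the characteristic function of $\xi$. As $\xi$ has a density and unit variance, $|\chi(s)|\le1-2c\min(1,s^2)$. The generalized Pareto density belongs to $L^q$ for some $q\in(1,2]$. By the Hausdorff–Young inequality, some power of $|\chi|$ is integrable. The characteristic function of $Z_k$ and its second derivative are both bounded by
$$
(1+\min(s^2,k))\,|\chi(s/\sqrt k)|^{k-2},
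$$
whose integral is bounded uniformly in $k\ge k_0$. By Fourier inversion, the density $f_k$ of $Z_k$ satisfies
$$
f_k(z)\le C/(1+z^2).\tag{2.8}
$$

Let
$$
\tilde\xi=(1-\theta)\sqrt{1-2\theta}\,\big(g(E+d_t(E))-\mu(t)\big),
$$
with characteristic function $\tilde\chi$ and normalized sum $\tilde Z_k$. By (1.6),
$$
|g(E+d_t(E))-g(E)|\le C\delta(1+E)e^{(\theta+C\delta)E}.
$$
Since $2\theta<1$, we get $\mathbb E(\tilde\xi-\xi)^2\le C\delta^2$ if $\delta_0$ is small. Both variables are centered, so
$$
|\tilde\chi(s)-\chi(s)|\le C\delta\min(|s|,s^2).
$$
In particular $|\tilde\chi(s)|\le1-c\min(1,s^2)$ for $|s|\le c/\delta$. Apply Esseen's smoothing inequality [8, XVI.3] with cut-off $c/\delta$ to the unnormalized sums. The density of $\sqrt kZ_k$ is bounded by (2.8), so
$$
\begin{aligned}
\|\mathbb P(\tilde Z_k\le\cdot)-\mathbb P(Z_k\le\cdot)\|
&\le C\delta+C\delta k\int_0^{c/\delta}\min(1,s)\,e^{-c(k-1)\min(1,s^2)}ds\\
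&\le C(\delta+e^{-ck}).
\end{aligned}\tag{2.9}
$$

A direct calculation from (1.4) gives
$$
W_{k,n}-B_{k,n}=\frac{\rho^2\tilde Z_k}{1+a\rho\tilde Z_k/\sqrt k},\qquad \rho=1-\frac{\theta\,b(t)}{1-\theta}=1+O(\delta),
$$
with a positive denominator. By (2.2), its conditional c.d.f. at $x$ is $\mathbb P(\tilde Z_k\le z_{\rho^2,a\rho/\sqrt k}(x))$. By (2.9) we may replace $\tilde Z_k$ by $Z_k$. By (2.8), $\mathbb P(Z_k\le z)$ is a Lipschitz function of $\arctan z$. So by (2.3) we may replace $\rho$ by $1$ at a cost of $C\delta$. The result is $G_k(x)$. $\square$

*Note.* If $\bar F\in RV_{-1/\gamma}$, the bound tends to zero whenever $k\to\infty$ and $k/n\to0$. It involves $b^*$ without a factor $\sqrt k$, which is what makes the lower bounds below possible.

## 3. The exact rate in the asymptotic normality of the generalized Hill estimator

In this section $F$ is arbitrary and $(k_n)$ is admissible. The main theorem needs three preliminary results. The first is a maximal inequality, which controls the supremum $b^*$ by the averages $D_m$.

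**Proposition 5.** If $k_n\ge k_0$ and $0<\eta\le1$, then
$$
\mathbb P\big(\sqrt{k_n}\,b^*(T_n)>\eta\big)\le C\eta^{-3}D_n^*.\tag{3.1}
$$
Consequently,
$$
D_n^*\le c\eta^3\quad\Longrightarrow\quad b^*(t_n)\le\eta k_n^{-1/2}.\tag{3.2}
$$

**Proof.** Put $\delta=\eta k_n^{-1/2}$ and suppose $|b(s)|>\delta$. The value of $b$ is an increasing function of $\ln\mu$, with a positive derivative at its zero $\ln\mu_P$. By Proposition 1, $\ln\mu(t)-t$ is nonincreasing. So a positive bias persists to the left of $s$, and a negative bias persists to the right. More precisely, there are $c_1,c_2\in(0,1]$ and an interval $I=[s',s'+c_1\delta]$, with $s$ as one of its endpoints, such that $|b|\ge c_2\delta$ on $I\cap(0,\infty)$.

If $s'\le t_n$, part 1 of Lemma 1 gives
$$
D_n\ge c\eta^2\,\mathbb P(T_n\in I)\ge c\eta^3\,\mathbb P(T_n\le s).
$$
If $s'>t_n$, take $m=m(s')$ and the subinterval $[s',s'+c_1\eta k_m^{-1/2}]$ of $I$. On it, $\sqrt{k_m}\,|b|\ge c_2\eta$. The two parts of Lemma 1 give
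$$
D_m\ge c\eta^3\,\mathbb P(T_m\le s')\ge c\eta^3/4.
$$
In both cases $\mathbb P(T_n\le s)\le C\eta^{-3}D^*_n$.

The event in (3.1) implies $T_n\le\sup\{s:|b(s)|>\delta\}$, and $T_n$ has a continuous law. This proves (3.1). If $b^*(t_n)>\delta$, the probability in (3.1) is at least $1/e$ by (1.8). This proves (3.2). $\square$

Integrating (3.1) gives $\mathbb E\min\{1,\sqrt{k_n}\,b^*(T_n)\}\le C(D_n^*)^{1/3}$. Now let $\eta\ge0$, and split according to $b^*\le k_n^{-1/2}$, $k_n^{-1/2}<b^*\le\eta$ and $b^*>\eta$. With $C$ independent of $\eta$, we obtain
$$
\mathbb E\min\{1,b^*(T_n)\}\le Ck_n^{-1/2}(D_n^*)^{1/3}+C\eta D_n^*+\mathbb P(b^*(T_n)>\eta).\tag{3.3}
$$

The second result compares different values of $p$.

**Proposition 6.** Let $\theta'<1/2$, and let $D_n'$ be defined as $D_n$ with $\theta'$ in place of $\theta$. If $k_n\ge k_0$ and $0<\eta\le1$, then
$$
D_n'\le C\big(\eta k_n^{-1/2}+\eta^{-3}D_n^*\big).
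$$
Here $C$ and $k_0$ depend on $\theta$ and $\theta'$.

**Proof.** Write $k=k_n$.

*Step 1.* Suppose that $f$ is measurable, $|f|\le1$, and $|\mathbb Ef(T_m)|\le\varepsilon$ for all $m\ge n$. We show that
$$
\Big|\int_{t_n}^{t_n+y}f\Big|\le C(1+y)(\varepsilon+k^{-1/2}),\qquad y\ge0.\tag{3.4}
$$
By Lemma 1, $|\mathbb Ef(s+w(s)N)|\le\varepsilon+Ck^{-1/2}$ for $s\ge t_n$. The function $w$ is the product of a smooth increasing function bounded by $1$ and a nonincreasing step function bounded by $k^{-1/2}$. So its total variation is at most $2k^{-1/2}$.

Let $h$ be a primitive of $f$ and $\Psi(s,w)=\mathbb Eh(s+wN)$. For $w>0$ this function is smooth, and
$$
\partial_s\Psi=\mathbb Ef(s+wN),\qquad|\partial_w\Psi|\le1,\qquad|\Psi(s,w)-h(s)|\le w.
$$
Following $\Psi(s,w(s))$ from $s=t_n$ to $s=t_n+y$, we get
$$
|h(t_n+y)-h(t_n)|\le y(\varepsilon+Ck^{-1/2})+4k^{-1/2}.
$$
This proves (3.4).

*Step 2.* Put $\delta=\eta k^{-1/2}$. We may assume $D_n^*\le c\eta^3$, so that $b^*(t_n)\le\delta$ by (3.2). Let $f=\tau(b/\delta)$ on $(0,\infty)$ and $f=0$ elsewhere. The variable $b(T_m)/\delta$ is $B_m$ times a factor at most $\sigma/\eta$. So (1.3) gives $|\mathbb Ef(T_m)|\le C\eta^{-3}D_n^*$ for $m\ge n$. With $I(t,y)=\int_t^{t+y}b$, Step 1 yields
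$$
\sqrt k\,|I(t_n,y)|\le C(1+y)\big(\eta k^{-1/2}+\eta^{-3}D_n^*\big).\tag{3.5}
$$

*Step 3.* Let $\lambda=1-\theta$ and $\lambda'=1-\theta'$, and suppose $b^*(t)\le\delta$. Taylor's formula and (1.6) give
$$
\begin{aligned}
b_{\theta'}(t)&=\lambda'^2\int_0^\infty d_t(y)e^{-\lambda'y}dy+O(\delta^2)\\
&=\frac{\lambda'}\lambda\,b(t)+\lambda'^2\Big(1-\frac{\lambda'}\lambda\Big)\int_0^\infty I(t,y)e^{-\lambda'y}dy+O(\delta^2).
\end{aligned}
$$
In the second line we integrated the term $b(t+y)$ by parts. Moreover $|I(t,y)-I(t_n,y)|\le2\delta|t-t_n|$, and $\mathbb E|T_n-t_n|\le k^{-1/2}$. Let $B_n'$ and $\sigma'$ correspond to $\theta'$. By (3.5),
$$
\mathbb E\Big[\Big|B_n'-\frac{\lambda'\sigma}{\lambda\sigma'}B_n\Big|;\ b^*(T_n)\le\delta\Big]\le C\big(\eta k^{-1/2}+\eta^{-3}D_n^*\big).
$$
The complementary event is controlled by (3.1). Now apply (1.3). $\square$

The third result shows that approximate normality by itself forces the tail to be close to a Pareto tail. It is the reason why no assumption on $F$ is needed.

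**Proposition 7.** For every $\eta>0$ there are $k_\eta$ and $C_\eta$, depending only on $\eta$ and $\theta$, such that $\Delta_n^*\le1/8$ and $k_n\ge k_\eta$ imply
$$
\mathbb P(b^*(T_n)>\eta)\le4\Delta_n+C_\eta/k_n.
$$

**Proof.** Call a point $s$ *$\zeta$-regular* if $\mathbb P(|M_k(s)-\mu_P|\le\zeta)\ge1/2$ for some $k\ge1/\zeta$.

*Claim.* There is $\zeta=\zeta(\eta,\theta)>0$ with the following property. If $t$ is $\zeta$-regular, and $[\max(t,s-\zeta),s]$ contains a $\zeta$-regular point for every $s\ge t$, then $b^*(t)\le\eta$.

We first deduce the proposition. If $|M_{k_m}(T_m)-\mu_P|>\zeta$, then $|W_m|\ge c_\eta\sqrt{k_m}$ by (1.4). Hence
$$
\mathbb P(T_m\text{ is not }\zeta\text{-regular})\le2\,\mathbb P(|W_m|\ge c_\eta\sqrt{k_m})\le4\Delta_m+C_\eta/k_m.\tag{3.6}
$$
Apply this with $m=m(s)$, together with (1.9) and Chebyshev's inequality. If $k_\eta$ is large, it follows that every $s\ge t_n$ is within $\zeta/4$ of a $\zeta$-regular point. So every $\zeta$-regular $t\ge t_n-\zeta/2$ satisfies the hypothesis of the Claim. The proposition follows from (3.6) and $\mathbb P(T_n<t_n-\zeta/2)\le4/(\zeta^2k_n)$.

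Suppose the Claim is false. After a translation, there are $\zeta_j\to0$ and nondecreasing functions $Q_j$ on $[0,\infty)$ that satisfy its hypothesis with $t=0$, and points $x_j\ge0$ with $|b_j(x_j)|>\eta$. Here $\mu_j$ and $b_j$ belong to $Q_j$, and "regular" will mean $\zeta_j$-regular for $Q_j$.

*Step 1: linear growth.* Fix $A<\infty$, and apply Chebyshev's inequality to the summands of $M_k(s)$ truncated at $A$. Uniformly in regular $s$,
$$
\mathbb E\min\{A,\,g(Q_j(s+E)-Q_j(s))\}\le\mu_P+o(1).\tag{3.7}
$$
Since $\mu_P<g(\infty)$, we can choose $A<g(\infty)$ and $L>0$ with $Ae^{-L}>\mu_P$. Then (3.7) forces $Q_j(s+L)-Q_j(s)\le g^{-1}(A)$ for all regular $s$ and large $j$.

In general, if $Q_j(s+L)-Q_j(s)\le H$ for all regular $s$, then $Q_j(s+L-\zeta_j)-Q_j(s)\le H$ for all $s\ge0$, by monotonicity. Iterating,
$$
Q_j(s+y)-Q_j(s)\le H+\frac H{L-\zeta_j}\,y,\qquad s,y\ge0.\tag{3.8}
$$

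*Step 2: the slope is almost one.* Let $s_j$ be any regular points. By Step 1 and Helly's theorem, every subsequence of $Q_j(s_j+\cdot)-Q_j(s_j)$ has a further subsequence that converges pointwise to a finite nondecreasing function $R$, with $R(0)=0$. Let $\mathcal C$ consist of $0$ and the continuity points of $R$.

For $y\in\mathcal C$ choose $y_j\to y$ with $s_j+y_j$ regular, taking $y_j=0$ if $y=0$. Then
$$
Q_j(s_j+y_j+E)-Q_j(s_j+y_j)\to R(y+E)-R(y)\quad\text{a.s.}\tag{3.9}
$$
Let $j\to\infty$ and then $A\to\infty$ in (3.7). This gives $\mu_R\le\mu_P$ on $\mathcal C$. So $b_R\le0$ a.e. and $\ell_R(0)\le\ell_P$. Since $\ell_R\ge0$, formula (1.5) for $R$ gives $R(y)\le y+\ell_P$ for all $y$.

The points $s_j$ were arbitrary. Hence, for each fixed $L$, (3.8) holds with $H=L+\ell_P+1$ for all large $j$. Taking $L$ large, we find $\beta>1$ with $2\theta\beta<1$ such that
$$
Q_j(s+y)-Q_j(s)\le C+\beta y,\qquad s,y\ge0.
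$$
All summands are therefore dominated by the square integrable variable $g(C+\beta E)$.

*Step 3: the limit is Pareto.* Chebyshev's inequality without truncation now shows that $\mu_j(s)\to\mu_P$ uniformly in regular $s$. By (3.9) and dominated convergence, every limit $R$ has $\mu_R=\mu_P$ on $\mathcal C$. By (1.5), $R(y)=y$ on $\mathcal C$, and so everywhere by monotonicity. Thus $Q_j(s_j+y)-Q_j(s_j)\to y$ locally uniformly.

Choose regular $s_j\in[\max(0,x_j-\zeta_j),x_j]$. Then $Q_j(x_j+y)-Q_j(x_j)\to y$. Dominated convergence gives $b_j(x_j)\to0$, a contradiction. $\square$

We can now prove the main result.

**Theorem 1.** Let $\gamma>0$ and $p\gamma<1/2$. There are $c,C>0$, depending only on $p\gamma$, such that for every c.d.f. $F$ on $(0,\infty)$, every admissible sequence $(k_n)_{n\ge n_0}$ and every $n\ge n_0$,
$$
c\,(r_{k_n}+K_n^*)\ \le\ \Delta_n^*\ \le\ C\,(r_{k_n}+K_n^*).
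$$
The same holds with $D_n^*$ in place of $K_n^*$.

**Proof.** All the quantities involved are at most $4$. Since $\hat\gamma_{k,n,p}\ge0$ and $\sigma\ge1$, we have $W_n\ge-\sqrt{k_n}$, so $\Delta_n\ge\Phi(-\sqrt{k_n})$. The theorem is therefore trivial when $k_n$ is bounded by a constant, and we may assume that $k_n$ is large.

Put $S=r_{k_n}+D_n^*$. Apply Proposition 6 with $\eta=1$ to the pairs $(\theta,0)$ and $(0,\theta)$, at each $m\ge n$. This gives $S\asymp r_{k_n}+K_n^*$. It remains to show that $\Delta_n^*\asymp S$.

*Upper bound.* By (3.1), $\mathbb E\min\{1,b^*(T_m)\}\le k_m^{-1/2}+CD_m^*$. Propositions 3 and 4 then give $\Delta_m\le CS$ for all $m\ge n$.

*Lower bound.* We may assume $\Delta_n^*\le1/8$. Fix $\eta>0$ and let $k_n\ge k_\eta$. For $m\ge n$, Propositions 3 and 4 give
$$
r_{k_m}+D_m\le C\Delta_m+C\,\mathbb E\min\{1,b^*(T_m)\}+Ce^{-ck_m}.
$$
Bound the expectation by (3.3) and Proposition 7. Since $k_n^{-1/2}\le S$ and $D_m^*\le S$, we have
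$$
k_m^{-1/2}(D_m^*)^{1/3}\le k_n^{-1/6}S,\qquad k_m^{-1}\le k_n^{-1/2}S.
$$
Also $S\le2\sup_{m\ge n}(r_{k_m}+D_m)$. Hence
$$
S\le C\Delta_n^*+\big(C\eta+Ck_n^{-1/6}+C_\eta k_n^{-1/2}\big)S,
$$
where $C$ does not depend on $\eta$. Choose $\eta$ with $C\eta\le1/4$. Once $k_n$ exceeds a constant depending only on $\theta$, the bracket is at most $1/2$. Then $S\le2C\Delta_n^*$. $\square$

**Corollary 1.**

1. If $\bar F\in RV_{-1/\gamma}$, then $\lim_n\Delta_{k,n}\asymp r_k$. Conversely, if $\liminf_k\limsup_n\Delta_{k,n}=0$, then $\bar F\in RV_{-1/\gamma}$.
2. Let $(k_n)$ be admissible and let $\varepsilon_n\ge r_{k_n}$ be nonincreasing. Then $\Delta_n=O(\varepsilon_n)$ if and only if $K_n=O(\varepsilon_n)$. No $F$ satisfies $\Delta_n=o(r_{k_n})$.
3. Let $(k_n)$ be admissible and $p\gamma<1/3$. Let $\tilde b_n$ be $b_0(T_n)$ truncated at $\pm k_n^{-1/2}$. The Berry–Esseen rate $\Delta_n=O(k_n^{-1/2})$ holds if and only if
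$$
\mathbb E\tilde b_n=O(k_n^{-1})\qquad\text{and}\qquad\mathbb E\tilde b_n^{\,2}=O(k_n^{-3/2}).
$$

**Proof.** 1. Take constant sequences. Under regular variation, $K_{k,n}\to0$ as $n\to\infty$ by Proposition 1. Also $W_{k,n}\overset d\to W^P_k$ by (1.4) and (1.6), so $\lim_n\Delta_{k,n}$ exists. Theorem 1 gives its order. Conversely, Theorem 1 and (3.2) give $\limsup_{t\to\infty}|b(t)|\le k^{-1/2}$ for arbitrarily large $k$. Now use part 4 of Proposition 1.

2. This follows from Theorem 1, because $\varepsilon_n$ and $r_{k_n}$ are nonincreasing.

3. Take $\varepsilon_n=k_n^{-1/2}$ in part 2. $\square$

Replacing $O$ by $o$ in part 3 gives the exact condition for the Edgeworth expansion.

**Theorem 2.** Let $p\gamma<1/3$, let $F$ be any c.d.f. on $(0,\infty)$, and let $(k_n)$ be admissible with $k_n\to\infty$. Then
$$
\sup_x\big|\mathbb P(W_n\le x)-\Phi(x)-k_n^{-1/2}(\kappa-\nu x^2)\phi(x)\big|=o(k_n^{-1/2})\tag{3.10}
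$$
if and only if $K_n=o(k_n^{-1/2})$.

**Proof.** Use the monotonicity of $k_n$ and Proposition 6, letting first $n\to\infty$ and then $\eta\to0$. This shows that $K_n=o(k_n^{-1/2})$ is equivalent to $D_n=o(k_n^{-1/2})$. The latter implies $D_n^*=O(k_n^{-1/2})$, and so does (3.10), by Theorem 1. We may therefore assume this bound.

By (3.2), $b(t)\to0$. Take $\eta=b^*(t_n-1)\to0$ in (3.3). The probability there is at most $\mathbb P(T_n<t_n-1)\le1/k_n$. Hence
$$
\mathbb E\min\{1,b^*(T_n)\}=o(k_n^{-1/2}).
$$
Also $B_n\to0$ in probability, and $\psi$ is bounded and uniformly continuous. Propositions 2 and 4 give, uniformly in $x$,
$$
\mathbb P(W_n\le x)=\mathbb E\Phi(x-B_n)+k_n^{-1/2}\psi(x)+o(k_n^{-1/2}).
$$
By the first relation of Proposition 3, (3.10) holds exactly when $D_n=o(k_n^{-1/2})$. $\square$

*Note.* The upper bound in Theorem 1 is false with $K_n$ in place of $K_n^*$. Let $p=0$. Take a smooth $h$ supported in $[1,2]$ with $|h'|<1$, $\mathbb Eh(E)=0$ and $v:=\operatorname{Var}(E+h(E))\ne1$. For given $k\le n/2$ let $Q(t)=t+h(t-t_{k,n})$. Then $b_0=0$ on $(0,t_{k,n}+1]$, so $K_{k,n}\le2/k$. But by (1.4) and the Lindeberg theorem, $W_{k,n}\overset d\to\sqrt v\,N$ as $k\to\infty$.

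## 4. Which $p$ gives the most accurate normal approximation?

Jordanova and Stehlík [14, Section 4] minimize $\mathbb E|\xi|^3$, which appears in the Berry–Esseen upper bound for $Z_k$, and obtain $p\gamma\approx-1.221$. Theorem 2 lets us minimize the actual error for the estimator. If $K_n=o(k_n^{-1/2})$, then for all $\theta<1/3$ at once,
$$
\sqrt{k_n}\,\Delta_n\to\Lambda(\theta):=\frac1{\sqrt{2\pi}}\sup_{y\ge0}|\kappa-\nu y|e^{-y/2}.
$$
For $1/3\le\theta<1/2$ the rate $k_n^{-1/2}$ cannot be attained, by Corollary 1.

**Proposition 8.** Let $w_0\approx0.27846$ solve $w_0e^{w_0}=1/e$. The function $\Lambda$ has a unique minimizer on $(-\infty,1/3)$. It is the root $\theta_{\rm opt}\approx-0.189$ in $(-1,0)$ of
$$
\frac{(1+\theta)(1-2\theta)}{1-4\theta+7\theta^2}=2w_0.
$$

**Proof.** The left side is $\kappa/\nu$. It equals $0$ at $\theta=-1$ and $1$ at $\theta=0$, so a root $\theta_{\rm opt}$ exists. At this root, $(\kappa-\nu y)e^{-y/2}$ has its maximum $\kappa$ at $y=0$. Its minimum is $-2\nu e^{-1-w_0}=-\kappa$, attained at $y_0=2+2w_0$. Differentiation gives
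$$
\frac{d\kappa}{d\theta}=\frac{(1-\theta)^2}{(1-3\theta)^2\sqrt{1-2\theta}},\qquad\frac{da}{d\theta}=\frac{1-\theta}{(1-2\theta)^{3/2}}.
$$
So $\kappa$ is strictly increasing. For $\theta\le0$ we have $(1-\theta)(1-2\theta)\le(1-3\theta)^2$, so $\nu=\kappa-a$ is nonincreasing there. Hence $\Lambda(\theta)>\Lambda(\theta_{\rm opt})$ for $\theta\ne\theta_{\rm opt}$: take $y=0$ if $\theta>\theta_{\rm opt}$, and $y=y_0$ if $\theta<\theta_{\rm opt}$. This also shows that the root is unique. $\square$

| $p\gamma$ | limit of $\sqrt{k_n}\,\Delta_n$ | standard deviation relative to Hill |
|---|---|---|
| $0$ (Hill) | $0.133$ | $1$ |
| $-0.189$ | $0.081$ | $1.013$ |
| $-1.221$ | $0.189$ | $1.197$ |

## 5. Examples

In this section the constants may also depend on $\gamma$.

**Example 1 (Hill horror distribution).** This law, used in the simulations of [14], has $F^\leftarrow(1-e^{-t})=te^{\gamma t}$. Thus
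$$
b_0(t)=\gamma^{-1}\mathbb E\ln(1+E/t),
$$
which is positive, decreasing, and of order $1/t$ for $t\ge1/4$. By (1.7) and (1.8), $\mathbb P(T_{k,n}\le t_{k,n})\ge1/e$ and $\mathbb P(T_{k,n}\le t_{k,n}/2)\le16/k$. Theorem 1 with a constant sequence gives, for all $k\le n/2$,
$$
\sup_{m\ge n}\Delta_{k,m}\asymp r_k+\min\Big\{1,\frac{\sqrt k}{\ln(n/k)}\Big\}.
$$
For every $p<1/(3\gamma)$ the smallest order is $(\ln n)^{-1/2}$, attained for $k\asymp\ln n$.

**Example 2 (Rounded Pareto data).** Round a Pareto variable with tail $x^{-1/\gamma}$ to the nearest integer. The bias function then oscillates and second order regular variation fails. Matsui, Mikosch and Tafakori [18] studied the central limit theorem for such lattice data. We find its exact rate for
$$
k_n=\lfloor n^\beta\rfloor,\qquad 0<\beta<\frac{2\gamma}{2\gamma+1}.
$$
Put $\omega_n=\sqrt{k_n}\,e^{-\gamma t_n}\sim\sqrt{k_n}\,(k_n/n)^\gamma$, which tends to zero.

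Let $s(x)$ be the nearest integer to $x$, minus $x$. This function has period $1$, mean $0$ and mean square $1/12$. With $x=e^{\gamma t}$ we have $\gamma(Q(t)-t)=s(x)/x+O(x^{-2})$. Since $s$ has a bounded primitive, integration by parts gives $\mathbb E[Q(t+E)-t-E]=O(x^{-2})$. Hence, on the event $|T_n-t_n|\le1$,
$$
\sqrt{k_n}\,b_0(T_n)=-\gamma^{-1}\omega_n\,s(e^{\gamma T_n})+O\big(\omega_n|T_n-t_n|+\omega_n^2k_n^{-1/2}\big).
$$
This event has probability at least $1-1/k_n$. The density of $e^{\gamma T_n}$, restricted to it, is unimodal and at most $C\omega_n$. Another integration by parts gives
$$
\mathbb Es(e^{\gamma T_n})=O(\omega_n+1/k_n),\qquad\mathbb Es(e^{\gamma T_n})^2\to1/12.
$$
By (1.3), $K_n$ is of exact order $\omega_n^2$, up to an error $o(k_n^{-1/2})$. So for large $n$,
$$
\Delta_n^*\asymp r_{k_n}+k_n(k_n/n)^{2\gamma}.
$$

For $p\gamma<1/3$, the Berry–Esseen rate therefore holds exactly when $\beta\le4\gamma/(4\gamma+3)$. The expansion (3.10) holds exactly when this inequality is strict. A bound that is linear in the size of $d_t$ contains $\omega_n$ instead of $\omega_n^2$, and gives the Berry–Esseen rate only for $\beta\le\gamma/(\gamma+1)$.

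## 6. Concluding discussion

The error of the normal approximation has three sources. The term $r_k$ is present for Pareto data, and no distribution removes it. The mean bias at the random threshold enters linearly, and it is the term seen under second order regular variation. Oscillations of the bias within the range of the threshold enter quadratically. Theorem 1 shows that these three terms account for the whole error and cannot cancel along an admissible sequence. The choice of $p$ affects the order only through $r_k$.

The constants in Theorem 1 are not explicit, because Propositions 3 and 7 use compactness. Also, $K_{k,n}$ depends on the unknown $F$, so the theorem identifies the valid choices of $k$ but does not select one from the data.
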